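# Inexact inertial forward-backward methods and the optimal complexity of small ε-subgradients for Lipschitz regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barik and Pattanaik [3] measure the progress of an inexact inertial forward-backward method by $\operatorname{dist}(0,\partial_\varepsilon f(u))$, and they count outer iterations. We determine, up to absolute constants, the total number of oracle calls needed to bring this quantity below $\delta$ in unrestricted dimension. Let $f=g+h$, where $g$ and $h$ are convex, $\nabla g$ is $L$-Lipschitz, $h$ is $G$-Lipschitz, and a minimizer lies within distance $R$ of the starting point. Let $\delta\le G/60$ and $\varepsilon\le\delta R/60$. Suppose that $h=\phi\circ N$, with $\|N\|\le1$ and $\phi$ convex and $G$-Lipschitz, is accessed through $N$, $N^\top$ and the proximal operator of $\phi$. Then the complexity is
$$\Theta\Big(\sqrt{LR/\delta}+\frac G\delta\log\frac{\delta R}{\varepsilon}\Big).$$
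If $h$ is accessed through values and subgradients, the second term is replaced by its square. One deterministic scheme attains both bounds, and the lower bounds hold for all randomized methods. We also obtain the optimal complexity of Goldstein stationarity for convex Lipschitz functions at small radii.

**Keywords.** *Composite convex optimization, Inertial forward-backward algorithm, Inexactness, ε-subdifferential, Oracle complexity*

**MSC codes.** *65K05, 68Q25, 90C25, 90C60*

## 1 Introduction

We study the composite problem
$$\min_{u\in\mathbb R^d} f(u)=g(u)+h(u),\tag{1}$$
where $g$ is convex with $L$-Lipschitz gradient, and $h$ is a convex $G$-Lipschitz function whose proximal operator is not available. A typical example is $h(u)=\rho\|Nu\|_1$. Throughout, $R$ bounds the distance from the starting point to a minimizer.

When the proximal operator of $h$ is available, FISTA [5] reduces the objective gap at the rate $\mathcal O(1/t^2)$. For smooth problems, Shi et al. [25] proved that the smallest squared gradient norm along Nesterov's method is $\mathcal O(1/t^3)$. He and Fang [10] obtained this rate for composite problems by a subgradient correction. Barik and Pattanaik [3] analyzed a related method, I-IFBASC, with the inexact step
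$$\vartheta_{t+1}\in\partial_{\varepsilon_{t+1}}h(u_{t+1})+\nabla g(\omega_t)+\tfrac1\lambda(u_{t+1}-\omega_t).\tag{2}$$
For $\|\vartheta_t\|=\mathcal O(t^{-q})$ and $\varepsilon_t=\mathcal O(t^{-q-1})$ with $q>2$, they obtained the rate $o(1/t^3)$ for the smallest squared norm of an approximate subgradient. The goal is thus a point with
$$\operatorname{dist}(0,\partial_\varepsilon f(u))\le\delta.\tag{3}$$
Their rate does not count the work spent inside (2). We ask what (3) costs in total, and which method is best.

Condition (3) is also the classical stopping test of bundle methods. Monteiro and Svaiter [20] and Liang and Monteiro [19] gave complexity bounds for tests of this type that are polynomial in $1/\varepsilon$. One can also reach (3) by making the objective gap at most $\varepsilon$. By the sliding methods of Lan [15] and Lan and Ouyang [16], this costs
$$\mathcal O\Big(\sqrt{LR^2/\varepsilon}+(GR/\varepsilon)^{\nu}\Big)\tag{4}$$
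calls, where $\nu=1$ if $h=\phi\circ N$ with a simple $\phi$, and $\nu=2$ if only subgradients of $h$ are available. Li and Wang [18] obtained an inner cost logarithmic in $1/\varepsilon$ for conic polyhedral $\phi$, with constants that depend on a growth condition.

For general convex Lipschitz functions, Kornowski and Shamir [13] showed that no finite-time method guarantees (3) with $\varepsilon=0$. They studied Goldstein stationarity, which asks for a convex combination, of norm at most $\delta$, of subgradients taken within distance $r$. They proved the upper bound $\tilde{\mathcal O}(G^2\delta^{-2}(R/r)^{2/3})$, and lower bounds of order $\delta^{-2}$ and $\sqrt{\log(1/r)}$. Kornowski [12] recently settled the nonconvex case.

The closest algorithmic idea is the recursive regularization of Allen-Zhu [1], which solves subproblems with geometrically increasing regularization. Davis and Drusvyatskiy [8] and Foster et al. [9] developed it for stochastic problems, and obtained bounds of order $\delta^{-2}$ up to powers of logarithms. Lan, Ouyang and Zhang [17] used a related scheme to reach $\mathcal O(\sqrt{LR/\delta})$ for smooth problems. Our outer loop belongs to this family. The new ingredients are an energy function that pays for all changes of a smoothing parameter at once, and the hard function of Section 6.

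**Main Contribution**

The following statements hold under Assumption 1 below, for $0<\delta\le G/60$ and $0<\varepsilon\le\delta R/60$.

(i) We give a deterministic inexact inertial forward-backward scheme that reaches (3) with
$$\mathcal O\Big(\sqrt{LR/\delta}+\Big(\frac G\delta\log\frac{\delta R}\varepsilon\Big)^{\nu}\Big)\tag{5}$$
calls, of which only $\mathcal O(1+\sqrt{LR/\delta})$ evaluate $\nabla g$ (Theorem 9). This agrees with (4) when $\varepsilon$ is of order $\delta R$. Below that level, the dependence on $1/\varepsilon$ drops from polynomial to logarithmic, without any growth condition.

(ii) We prove that, in unrestricted dimension, no randomized method improves on (5), for $\nu=1$ or for $\nu=2$ (Theorems 11, 14 and 15). In particular, the squared logarithm is necessary with a subgradient oracle.

(iii) For convex Lipschitz functions and $r\le R\delta^2/(4G^2)$, we show that Goldstein stationarity has complexity $\Theta(G^2\delta^{-2}\log^2(R/r))$ (Corollary 17). In this range, this closes the gap left in [13].

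## 2 Preliminaries

All norms are Euclidean, and $[x]_+=\max\{x,0\}$. The constants in $\mathcal O$ and $\Theta$ are absolute. For a convex function $f:\mathbb R^d\to\mathbb R$,
$$\partial_\varepsilon f(u)=\{\xi:\ f(v)\ge f(u)+\langle\xi,v-u\rangle-\varepsilon\ \text{ for all }v\},$$
and $\operatorname{Prox}_{\lambda f}(u)$ is the minimizer of $f+\frac1{2\lambda}\|\cdot-u\|^2$. We call $u$ *$(\delta,\varepsilon)$-stationary* for $f$ if (3) holds.

**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R$ be convex.*

*(i) A point $u$ is $(\delta,\varepsilon)$-stationary if and only if $f(v)\ge f(u)-\delta\|v-u\|-\varepsilon$ for all $v$.*

*(ii) In that case, $\|u-\operatorname{Prox}_{\lambda f}(u)\|\le\lambda\delta+\sqrt{\lambda\varepsilon}$ for every $\lambda>0$.*

*Proof.* (i) Necessity follows from the Cauchy–Schwarz inequality. Conversely, the sandwich theorem gives an affine function between $f$ and the concave function $f(u)-\delta\|\cdot-u\|-\varepsilon$. Its slope has norm at most $\delta$ and lies in $\partial_\varepsilon f(u)$.

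(ii) Let $p=\operatorname{Prox}_{\lambda f}(u)$ and $r=\|u-p\|$. Since $(u-p)/\lambda\in\partial f(p)$, we have $r^2/\lambda\le f(u)-f(p)\le\delta r+\varepsilon$. □

**Lemma 2** (see [4, 22]). *Let $\phi$ be convex and $G$-Lipschitz, and let $\phi_\mu(w)=\min_v\{\phi(v)+\frac1{2\mu}\|v-w\|^2\}$ for $\mu>0$. Then $\phi_\mu$ is convex and $0\le\phi-\phi_\mu\le\mu G^2/2$. The gradient $y=\nabla\phi_\mu(w)=(w-\operatorname{Prox}_{\mu\phi}(w))/\mu$ is $1/\mu$-Lipschitz in $w$, and it satisfies $\|y\|\le G$ and $y\in\partial\phi(w-\mu y)$.*

**Lemma 3** ([11, 24]). *Let $\Psi$ be convex with $\ell$-Lipschitz gradient and minimizer $x^*$. Starting from $x_0$, $m$ steps of Nesterov's method followed by $m$ steps of the method OGM-G use $\mathcal O(m)$ gradients and return $x$ with $\|\nabla\Psi(x)\|\le3\ell\|x_0-x^*\|/m^2$.*

**Lemma 4.** *Let $d>m$, and let $U\in\mathbb R^{d\times m}$ be uniformly distributed among the matrices with orthonormal columns $U_1,\dots,U_m$. If $v$ is a function of $U_1,\dots,U_k$ and $l>k$, then*
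$$\mathbb P\big(\|v\|\le b,\ |\langle U_l,v\rangle|>\alpha\big)\le\frac{b^2}{\alpha^2(d-m)}.$$

*Proof.* Given $U_1,\dots,U_k$, the column $U_l$ is uniform on the unit sphere of a subspace of dimension $d-k$. The conditional mean of $\langle U_l,v\rangle^2$ is therefore at most $\|v\|^2/(d-k)$. Apply Markov's inequality. □

**Assumption 1.**

*(a) The function $g:\mathbb R^d\to\mathbb R$ is convex and $\nabla g$ is $L$-Lipschitz, with $L\ge0$. A $g$-call returns $g(u)$ and $\nabla g(u)$.*

*(b) The function $h$ is given in one of two models.*

- *Matrix model (M), with $\nu=1$. Here $h=\phi\circ N$, where $\|N\|\le1$ and $\phi$ is convex and $G$-Lipschitz. An $h$-call returns $Nu$, or $N^\top y$, or the pair $(\phi(w),\operatorname{Prox}_{\mu\phi}(w))$ for a chosen $\mu>0$.*
- *Black-box model (B), with $\nu=2$. Here $h$ is convex and $G$-Lipschitz. An $h$-call returns $h(u)$ and an element of $\partial h(u)$.*

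*(c) The function $f=g+h$ has a minimizer within distance $R$ of the starting point $u_0$.*

The condition $\|N\|\le1$ is a normalization, since a scalar factor can be moved into $\phi$.

A *method* knows $L,G,R,\delta,\varepsilon$ and $u_0$. It chooses its calls and its output as measurable functions of the earlier answers and a random seed. It *succeeds* if, in every dimension and on every instance, its output is $(\delta,\varepsilon)$-stationary with probability at least $1/2$. Calls are counted in the worst case. We write
$$\Lambda=\log(\delta R/\varepsilon).$$

## 3 Inexact inertial forward-backward algorithm

We begin with the routine that solves our subproblems. It minimizes a sum $F=\bar g+\bar h$ of convex functions. Its steps have the form (2), and the approximate subgradient enters the momentum. It is an instance of the framework of Monteiro and Svaiter [20]; see also [6].

**Algorithm 1** Inexact inertial forward-backward routine

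> **Initialize:** $x_0=z_0$, $s>0$, $\eta\ge0$, $n\ge1$.
>
> **for** $t=1,\dots,n$ **do**
>
> 1. Set $\omega_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_{t-1}$.
> 2. Find $x_t$ and $\xi_t\in\partial_{\varepsilon_t}\bar h(x_t)$ such that $\vartheta_t=\xi_t+\nabla\bar g(\omega_t)+\frac1s(x_t-\omega_t)$ satisfies
> $$\varepsilon_t+\frac s2\|\vartheta_t\|^2\le\frac1{4s}\|x_t-\omega_t\|^2+\eta.\tag{6}$$
> 3. Set $z_t=z_{t-1}-\frac{st}2(\xi_t+\nabla\bar g(\omega_t))$.
>
> **return** $x_n$

**Lemma 5.** *If $\nabla\bar g$ is $\frac1{2s}$-Lipschitz and $p$ minimizes $F$, then*
$$F(x_n)-F(p)\le\frac{2\|x_0-p\|^2}{sn^2}+n\eta.$$

*Proof.* Put $v_t=\xi_t+\nabla\bar g(\omega_t)$. Convexity and the descent inequality give, for every $u$,
$$F(u)\ge F(x_t)+\langle v_t,u-x_t\rangle-\varepsilon_t-\frac1{4s}\|x_t-\omega_t\|^2.$$
Expanding $\|\vartheta_t\|^2$, we find
$$\langle v_t,\omega_t-x_t\rangle=\frac s2\|v_t\|^2+\frac1{2s}\|x_t-\omega_t\|^2-\frac s2\|\vartheta_t\|^2.$$
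Together with (6), these relations yield
$$F(u)\ge F(x_t)+\langle v_t,u-\omega_t\rangle+\frac s2\|v_t\|^2-\eta.\tag{7}$$
Let $A_t=st(t+1)/4$ and $a_t=A_t-A_{t-1}=st/2$. Then $a_t^2\le sA_t$ and $A_t\omega_t=A_{t-1}x_{t-1}+a_tz_{t-1}$. Add (7) at $u=x_{t-1}$ and at $u=p$, with weights $A_{t-1}$ and $a_t$. Since
$$a_t\langle v_t,p-z_{t-1}\rangle+\frac{a_t^2}2\|v_t\|^2=\frac12\|z_t-p\|^2-\frac12\|z_{t-1}-p\|^2,$$
the quantity $A_t(F(x_t)-F(p))+\frac12\|z_t-p\|^2$ increases by at most $A_t\eta$ at step $t$. Sum over $t$ and divide by $A_n$. □

### 3.1 Cost of one inexact step

Part (i) of the next lemma follows an idea of Kovalev et al. [14]. Part (ii) is weighted dual averaging [23].

**Lemma 6.** *Suppose that $\nabla\bar g(\omega_t)$ is known.*

*(i) If $\nabla\bar h$ is $1/\mu$-Lipschitz, then (6) can be met with $\eta=0$ using $\mathcal O(\sqrt{1+s/\mu})$ evaluations of $\nabla\bar h$.*

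*(ii) If $\bar h$ is $G$-Lipschitz and $\eta>0$, then (6) can be met using $\lceil8sG^2/\eta\rceil$ subgradients of $\bar h$.*

*Proof.* Let $c=\omega_t-s\nabla\bar g(\omega_t)$ and $\Psi=\bar h+\frac1{2s}\|\cdot-c\|^2$, and let $x^*$ minimize $\Psi$. Note that $\vartheta_t=\xi_t+(x_t-c)/s$.

(i) Apply Lemma 3 to $\Psi$ from $\omega_t$, with $m=\lceil3\sqrt{1+s/\mu}\rceil$. The output $x_t$ satisfies $s\|\nabla\Psi(x_t)\|\le\frac13\|\omega_t-x^*\|$. Strong convexity gives $\|x_t-x^*\|\le s\|\nabla\Psi(x_t)\|$, so $\|x_t-\omega_t\|\ge\frac23\|\omega_t-x^*\|$. Take $\xi_t=\nabla\bar h(x_t)$ and $\varepsilon_t=0$. Then $s\|\vartheta_t\|\le\frac12\|x_t-\omega_t\|$, which implies (6).

(ii) Set $w_1=c$, $Q_0=0$ and $B_i=i(i+1)/2$. Let $\ell_i$ be the linearization of $\bar h$ at $w_i$, and define
$$Q_i=\sum_{l=1}^il\Big(\ell_l+\frac1{2s}\|\cdot-c\|^2\Big),\qquad w_{i+1}=\arg\min Q_i.$$
For $i\ge2$, the vector $(c-w_i)/s$ is an average of subgradients. Hence $\|\nabla Q_i(w_i)\|\le2iG$ for all $i$. The Hessian of $Q_i$ is $(B_i/s)I$, so
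$$\min Q_i=Q_i(w_i)-\frac s{2B_i}\|\nabla Q_i(w_i)\|^2\ge\min Q_{i-1}+i\Psi(w_i)-4sG^2.$$
After $m$ steps, let $x_t=B_m^{-1}\sum_iiw_i$ and $\bar\ell=B_m^{-1}\sum_ii\ell_i$. Let $\xi_t$ be the slope of $\bar\ell$, and put $\varepsilon_t=\bar h(x_t)-\bar\ell(x_t)$. Then $\xi_t\in\partial_{\varepsilon_t}\bar h(x_t)$, and by convexity of $\Psi$,
$$\varepsilon_t+\frac s2\|\vartheta_t\|^2=\Psi(x_t)-\frac{\min Q_m}{B_m}\le\frac{8sG^2}{m+1}.\qquad\square$$

### 3.2 Decreasing proximal parameters

The outer loop takes approximate proximal steps on $f$, and halves the proximal parameter at every stage. In model (M), the function $\phi$ is smoothed, and the smoothing parameter is halved as well, as in [2]. Each subproblem is started from an extrapolated point. This will allow us to solve it only to a fixed relative accuracy.

**Algorithm 2** Inertial forward-backward algorithm with decreasing proximal parameters

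> **Initialize:** $u_{-1}=u_0$, $\lambda_1>0$, $\delta_0>0$, $K\ge1$. Set $(\tau,\zeta)=(\delta_0^2/G^2,\,0)$ in model (M), and $(\tau,\zeta)=(0,\,\delta_0^2/(16K))$ in model (B).
>
> **for** $j=1,\dots,K$ **do**
>
> 1. Set $\lambda_j=2^{1-j}\lambda_1$ and $g_j=g+\frac1{2\lambda_j}\|\cdot-u_{j-1}\|^2$.
> 2. Set $h_j=\phi_{\tau\lambda_j}\circ N$ in model (M), and $h_j=h$ in model (B).
> 3. Set $\hat u_j=u_{j-1}+\frac12(u_{j-1}-u_{j-2})$.
> 4. Let $u_j$ be the output of Algorithm 1 for $F_j=g_j+h_j$, started at $\hat u_j$, with
> $$s_j=\frac{\lambda_j}{2(1+L\lambda_j)},\qquad n_j=\Big\lceil16\sqrt{\lambda_j/s_j}\Big\rceil,\qquad\eta_j=\frac{\lambda_j\zeta}{2n_j}.$$
>
> **return** $u_K$

In both models,
$$0\le h-h_j\le\tfrac12\lambda_j\delta_0^2,\qquad\tau G^2\le\delta_0^2,\qquad16K\zeta\le\delta_0^2.\tag{8}$$

## 4 Lyapunov function

Let $p_j$ be the minimizer of $F_j$, and define $\sigma_j$ and $e_j\ge0$ by
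$$\sigma_j=\frac{u_{j-1}-p_j}{\lambda_j}\in\partial(g+h_j)(p_j),\qquad F_j(u_j)-F_j(p_j)=\frac{\lambda_j}2e_j^2.$$
Strong convexity and Lemma 5 give
$$\|u_j-p_j\|\le\lambda_je_j,\qquad e_j^2\le\frac{\|\hat u_j-p_j\|^2}{64\lambda_j^2}+\zeta.\tag{9}$$
Put $y_j=\nabla\phi_{\tau\lambda_j}(Np_j)$ in model (M), and $y_j=0$ in model (B). Our energy function is
$$\mathcal E_j=\|\sigma_j\|^2+\tau\big(G^2-\|y_j\|^2\big)+16e_j^2.\tag{10}$$
All three terms are nonnegative.

**Lemma 7.** *Under Assumption 1(a) and (b), $\mathcal E_{j+1}\le\mathcal E_j+16\zeta$ for $1\le j<K$.*

*Proof.* We first show that
$$\langle\sigma_{j+1}-\sigma_j,p_{j+1}-p_j\rangle\ge\frac{\tau\lambda_{j+1}}2\big(\|y_j\|^2-\|y_{j+1}\|^2\big).\tag{11}$$
In model (B), this is the monotonicity of $\partial f$. In model (M), we have $\sigma_j=\nabla g(p_j)+N^\top y_j$ and $y_j\in\partial\phi(Np_j-\tau\lambda_jy_j)$. Use the monotonicity of $\nabla g$ and of $\partial\phi$, and $\lambda_j=2\lambda_{j+1}$. The left side of (11) is then at least
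$$\tau\lambda_{j+1}\langle y_{j+1}-y_j,\,y_{j+1}-2y_j\rangle=\frac{\tau\lambda_{j+1}}2\big(3\|y_{j+1}-y_j\|^2+\|y_j\|^2-\|y_{j+1}\|^2\big).$$
This proves (11).

Write $a=\|\sigma_{j+1}-\sigma_j\|$. We have $p_{j+1}-p_j=(u_j-p_j)-\lambda_{j+1}\sigma_{j+1}$ and $\|u_j-p_j\|\le2\lambda_{j+1}e_j$. Also,
$$2\langle\sigma_{j+1}-\sigma_j,\sigma_{j+1}\rangle=\|\sigma_{j+1}\|^2-\|\sigma_j\|^2+a^2.$$
Multiplying (11) by $2/\lambda_{j+1}$, we therefore obtain
$$\big(\|\sigma_{j+1}\|^2-\tau\|y_{j+1}\|^2\big)-\big(\|\sigma_j\|^2-\tau\|y_j\|^2\big)\le-a^2+4ae_j\le-\frac{a^2}2+8e_j^2.\tag{12}$$
The extrapolation in step 3 gives
$$\hat u_{j+1}-p_{j+1}=\lambda_{j+1}(\sigma_{j+1}-\sigma_j)+\tfrac12(u_j-p_j).$$
Hence $\|\hat u_{j+1}-p_{j+1}\|\le\lambda_{j+1}(a+e_j)$, and (9) yields
$$16e_{j+1}^2\le\tfrac12a^2+\tfrac12e_j^2+16\zeta.\tag{13}$$
Adding (12) and (13) completes the proof. □

**Theorem 8.** *Let Assumption 1(a) and (b) hold, and suppose that $\|u_0-\operatorname{Prox}_{\lambda_1f}(u_0)\|\le\lambda_1\delta_0$. Then Algorithm 2 has the following properties.*

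*(i) The point $u_K$ is $(3\delta_0,\lambda_K\delta_0^2)$-stationary, and $\|u_K-u_0\|\le8\lambda_1\delta_0$.*

*(ii) In model (B), $\|u_K-p_K\|\le\lambda_K\delta_0$ and $\operatorname{dist}(0,\partial f(p_K))\le3\delta_0$.*

*(iii) The number of $g$-calls is $\mathcal O(K+\sqrt{L\lambda_1})$, and the number of $h$-calls is $\mathcal O(K+\sqrt{L\lambda_1}+(KG/\delta_0)^\nu)$.*

*Proof.* Let $p=\operatorname{Prox}_{\lambda_1f}(u_0)$. Add the strong convexity inequalities for $g_1+h$ and $g_1+h_1$ at their minimizers $p$ and $p_1$. By (8), we get $\|p_1-p\|^2\le\lambda_1^2\delta_0^2/2$, so $\|\sigma_1\|\le2\delta_0$. Since $\hat u_1=u_0$, (9) gives $16e_1^2\le\delta_0^2+16\zeta$. Thus $\mathcal E_1\le6\delta_0^2+16\zeta$, and Lemma 7 gives $\mathcal E_j\le7\delta_0^2$. In particular,
$$\|\sigma_j\|\le3\delta_0,\qquad e_j\le\delta_0\qquad(1\le j\le K).\tag{14}$$

(i) By (9) and (14), $\|u_j-u_{j-1}\|\le4\lambda_j\delta_0$. Summation gives the bound on $\|u_K-u_0\|$. For $f_K=g+h_K$, we have
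$$f_K(u_K)-f_K(p_K)-\langle\sigma_K,u_K-p_K\rangle=\frac{\lambda_K}2e_K^2-\frac{\|u_K-p_K\|^2}{2\lambda_K}\le\frac{\lambda_K\delta_0^2}2.$$
Hence $\sigma_K\in\partial_{\lambda_K\delta_0^2/2}f_K(u_K)$. By (8), it follows that $\sigma_K\in\partial_{\lambda_K\delta_0^2}f(u_K)$.

(ii) Here $\sigma_K\in\partial f(p_K)$, so the claim follows from (9) and (14).

(iii) Stage $j$ uses $n_j=\mathcal O(1+\sqrt{L\lambda_j})$ $g$-calls, and $s_jn_j^2=\mathcal O(\lambda_j)$. In model (M), one gradient of $h_j$ costs three $h$-calls. By Lemma 6(i), the number of $h$-calls in the stage is
$$\mathcal O\Big(n_j\sqrt{1+s_j/(\tau\lambda_j)}\Big)=\mathcal O(n_j+G/\delta_0).$$
In model (B), Lemma 6(ii) bounds it by
$$n_j+\frac{16s_jn_j^2G^2}{\lambda_j\zeta}=\mathcal O(n_j+KG^2/\delta_0^2).$$
Sum over $j$. □

**Theorem 9.** *Let Assumption 1 hold, with $0<\delta\le G$ and $0<\varepsilon\le\delta R/2$. There is a deterministic method that returns a $(\delta,\varepsilon)$-stationary point after $\mathcal O(1+\sqrt{LR/\delta})$ $g$-calls and $\mathcal O(\sqrt{LR/\delta}+(G\Lambda/\delta)^\nu)$ $h$-calls.*

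*Proof.* Set $\delta_0=\delta/88$, $\delta_1=8\delta_0$ and $\lambda_j=2^{1-j}R/\delta_0$. The map $I-\operatorname{Prox}_{\lambda_1f}$ is nonexpansive and vanishes at minimizers, so the hypothesis of Theorem 8 holds. Let $K$ be the least index with $\lambda_K\delta_1^2\le\varepsilon$, and let $J$ be the least index with $L\lambda_J\le1$. Then $K=\mathcal O(\Lambda)$ and $J=\mathcal O(1+\sqrt{LR/\delta})$. If $K\le J$, Theorem 8 already gives the result.

Otherwise, run Algorithm 2 for $J$ stages, and call the output $v$. Let $p=\operatorname{Prox}_{\lambda_Jf}(v)$. Theorem 8(i) and Lemma 1(ii) give $\|v-p\|\le4\lambda_J\delta_0$. We now freeze the gradient, and put $\tilde f=\langle\nabla g(v),\cdot\rangle+h$. We have
$$p=\operatorname{Prox}_{\lambda_Jh}(v-\lambda_J\nabla g(p)),\qquad\operatorname{Prox}_{\lambda_J\tilde f}(v)=\operatorname{Prox}_{\lambda_Jh}(v-\lambda_J\nabla g(v)).$$
Nonexpansiveness and $L\lambda_J\le1$ give $\|v-\operatorname{Prox}_{\lambda_J\tilde f}(v)\|\le2\|v-p\|\le\lambda_J\delta_1$.

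Run Algorithm 2 on $\tilde f$ from $v$, with first parameter $\lambda_J$, tolerance $\delta_1$ and $K-J+1$ stages. This needs only the single $g$-call at $v$. By Theorem 8, the output $u$ satisfies $\|u-v\|\le8\lambda_J\delta_1$, and there is $\xi\in\partial_\varepsilon\tilde f(u)$ with $\|\xi\|\le3\delta_1$. Then $\xi+\nabla g(u)-\nabla g(v)\in\partial_\varepsilon f(u)$, and this vector has norm at most $11\delta_1=\delta$. The counts follow from Theorem 8(iii). □

**Remark 1.** The energy (10) explains the two exponents. In model (B), every stage adds a loss of order $\zeta$, so each of the $K$ stages must be solved $K$ times more accurately. In model (M), the loss caused by reducing the smoothing is charged to the growth of $\|y_j\|^2$. These charges telescope, and their sum is at most $\tau G^2$ for any number of stages.

## 5 Lower bound for the matrix model

In this section and the next, $u_0=0$. We hide the coordinates of a hard instance by a random rotation, a standard technique [7, 21, 26]. The division of a chain into odd and even links is due to Woodworth and Srebro [26].

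**Lemma 10.** *Let $q\in(0,1)$, $n\ge1$ and $R>0$, and let $d$ be sufficiently large. There is a random pair of compact convex sets $C_1,C_2\subset\mathbb R^d$ with the following properties. Write $C=C_1\cap C_2$ and $D(u)^2=\operatorname{dist}^2(u,C_1)+\operatorname{dist}^2(u,C_2)$.*

*(i) We have $\operatorname{dist}(0,C)\le R$, and $\operatorname{dist}(u,C)\le7D(u)/(1-q)$ for all $u$.*

*(ii) Suppose that a method makes at most $n$ calls, each of which projects one chosen point onto $C_1$ and one onto $C_2$. With probability at least $3/4$, its output satisfies $\operatorname{dist}(u,C)\ge q^nR/2$.*

*Proof.* Let $x^*_l=aq^l$ for $1\le l\le2n$, where $a>0$ is chosen so that $\|x^*\|=R$. Put $\alpha=x^*_{2n}/(16n+4)$, and take $U\in\mathbb R^{d\times2n}$ as in Lemma 4. With $x=U^\top u$ and $x_0=a$, define
$$c_l(u)=qx_{l-1}-x_l-2\alpha,\qquad1\le l\le2n.$$
Let $\mathbb B$ be the closed ball of radius $3R$ about the origin, and set
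$$C_i=\{u\in\mathbb B:\ c_l(u)\le0\text{ for all }l\equiv i\ (\mathrm{mod}\ 2)\}.$$

(i) The point $u^*=Ux^*$ lies in $C$. Constraints of the same parity have orthogonal gradients of norm at most $\sqrt2$. Hence $\|[c(u)]_+\|\le\sqrt2D(u)$.

Define $w_0=0$ and $w_l=qw_{l-1}+[c_l(u)]_+$. The point $u'=u+Uw$ satisfies all the constraints $c_l\le0$, and Young's convolution inequality gives $\|w\|\le\sqrt2D(u)/(1-q)$. Let $r=[\|u'\|-3R]_+$, so that $r\le\|w\|+D(u)$. If $r>0$, move $u'$ toward $u^*$ by the fraction $r/(\|u'\|-R)$. The resulting point lies in $C$, and the move has length at most $r(\|u'\|+R)/(\|u'\|-R)\le2r$. Therefore
$$\operatorname{dist}(u,C)\le3\|w\|+2D(u)\le7D(u)/(1-q).$$

(ii) Fix the seed. Consider an auxiliary run in which the $k$-th call is answered with the constraints $l>k$ omitted. By induction, the $k$-th query depends only on $U_1,\dots,U_{k-1}$, and the output depends only on $U_1,\dots,U_n$.

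Let $k_i\in\{k-1,k\}$ have the parity of $i$. The $k$-th answer for $C_i$ lies in $\mathbb B$ and depends only on $U_1,\dots,U_{k_i}$. By Lemma 4 and a union bound, for large $d$ the following hold together with probability at least $3/4$:

- every such answer has $|x_l|\le\alpha$ for all $l>k_i$;
- the output has norm greater than $4R$, or has $|x_l|\le\alpha$ for all $l>n$.

The omitted constraints of $C_i$ have $l\ge k_i+2$, so they involve only coordinates beyond $k_i$. On this event, every answer satisfies them, and is therefore the true projection. The auxiliary run then equals the true run.

If the output has norm greater than $4R$, its distance to $C$ exceeds $R$. Otherwise, note that the coordinates $x'$ of any point of $C$ satisfy $x'_l\ge x_l^*-2l\alpha$. Thus $x'_l-x_l\ge\frac34x^*_l$ for $l>n$, and
$$\operatorname{dist}(u,C)\ge\frac34\cdot\frac{q^nR}{\sqrt{1+q^{2n}}}\ge\frac{q^nR}2.\qquad\square$$

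**Theorem 11.** *Let $0<\delta\le G/60$ and $0<\varepsilon\le\delta R/60$.*

*(i) In model (M), every successful method needs at least $\lfloor G\Lambda/(60\delta)\rfloor$ $h$-calls, even if $g=0$.*

*(ii) In either model, every successful method needs at least $\lfloor\frac1{80}\sqrt{LR/\delta}\rfloor$ $g$-calls, even if $h=0$.*

*Proof.* In each part, let $n$ be the stated number. We may assume that $n\ge1$, and we consider a method that makes at most $n$ calls of the stated kind. Let $u$ be its output and $r=\operatorname{dist}(u,C)$. Our objectives vanish on $C$, so by Lemma 1(i) a stationary output must satisfy
$$f(u)\le\delta r+\varepsilon.\tag{15}$$

(i) Take $1-q=20\delta/G\le1/3$, and let
$$Nu=\frac{(u,u)}{\sqrt2},\qquad\phi(w)=G\operatorname{dist}\Big(w,\frac{C_1\times C_2}{\sqrt2}\Big).$$
The value and the proximal point of $\phi$ at $w$ are determined by one projection onto each $C_i$. Also, $h(u)=GD(u)/\sqrt2\ge2\delta r$ by Lemma 10(i). Hence (15) forces $r\le\varepsilon/\delta=e^{-\Lambda}R$.

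On the other hand, $\log(1/q)\le30\delta/G$, so $q^n\ge e^{-\Lambda/2}$. Since $\Lambda>4$, Lemma 10(ii) gives $r\ge e^{-\Lambda/2}R/2>e^{-\Lambda}R$ with probability at least $3/4$.

(ii) Take $1-q=40\sqrt{\delta/(LR)}\le1/(2n)$ and $g=LD^2/4$. Then $\nabla g$ is $L$-Lipschitz, and a $g$-call is determined by the two projections. Since $q^n\ge1/2$, we have $r\ge R/4$ with probability at least $3/4$. In that case,
$$g(u)\ge\frac{L(1-q)^2r^2}{196}\ge\frac{400}{196}\delta r>\delta r+\varepsilon,$$
which contradicts (15).

In both parts, averaging over $U$ gives a fixed instance on which the method fails with probability at least $3/4$. □

Part (ii) extends to $\varepsilon>0$ the known bound for small gradients of smooth convex functions [7].

## 6 Lower bound for the black-box model

The classical hard function of Nemirovski and Yudin [21] is a maximum of shifted coordinates. After about $\delta^{-2}$ of its pieces have been revealed, one can make them all active and average their slopes. To prevent this, we let every small vector $\sigma$ generate further pieces, whose slopes consist of an initial segment of $\sigma$ and one new coordinate. The heights of all the pieces come from a single convex function $\psi$.

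### 6.1 Construction of the hard function

Fix $T\ge4$, an integer $n\ge2$ and $\theta\in(0,1/4]$. The function
$$\chi(z)=z+\frac1T-\frac1{Tz}$$
is an increasing concave bijection from $(0,\infty)$ onto $\mathbb R$. Hence $\Phi(x)=\chi^{-1}(\max\{x,-1\})$ is positive, convex and nondecreasing. We have $\Phi(1)=1$, and $\Phi(x)\ge x$ on $(0,1]$. The minimum value $z_*=\Phi(-1)$ is less than $1/T$, because $\chi(1/T)>-1$.

For $\sigma\in\mathbb R^n$, define
$$Z_{n+1}=1,\qquad Z_l=\Phi(Z_{l+1}-\sigma_l)\quad(l=n,\dots,1),\qquad\psi(\sigma)=Z_1.\tag{16}$$
By backward induction, every $Z_l$ is convex in $\sigma$, and $0<Z_l\le1$ when $\sigma\ge0$. Write
$$\sigma^{[k]}=(\sigma_1,\dots,\sigma_{k-1},2,0,\dots,0),\qquad\Delta=\frac18\exp\Big(-2T\theta^2-\frac{2n}T\Big).$$

**Lemma 12.** *The function $\psi$ has the following properties.*

*(i) It is differentiable at $0$, with $\psi(0)=1$ and $\|\nabla\psi(0)\|\le\sqrt T$.*

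*(ii) For all $\sigma\ge0$ and all $k$, $\psi(\sigma^{[k]})\le\psi(\sigma)$.*

*(iii) If $\sigma\ge0$ and $\|\sigma\|\le\theta$, then $\psi(\sigma)-\psi(\sigma^{[n]})\ge\Delta$.*

*Proof.* (i) At $\sigma=0$, all $Z_l$ equal $1$, and $\Phi'(1)=T/(T+1)$. The $l$-th partial derivative is thus $-(T/(T+1))^l$. The squares of these numbers sum to at most $T^2/(2T+1)$.

(ii) At $\sigma^{[k]}$, we have $Z_{k+1}-2\le-1$, so $Z_k$ takes its least possible value $z_*$. The first $k-1$ coordinates are unchanged, and $Z_1$ is nondecreasing in $Z_k$.

(iii) Fix $\sigma_1,\dots,\sigma_{n-1}$. For $z\in(0,1]$, let $\Gamma(z)$ be the value of $Z_1$ when the recursion is started from $Z_n=z$. Since $Z_{l+1}-\sigma_l>-1$, we have $\chi(Z_l)=Z_{l+1}-\sigma_l$ for $l<n$. Therefore
$$\Gamma'(z)=\prod_{l<n}\Big(1+\frac1{TZ_l^2}\Big)^{-1}\ge\exp\Big(-\sum_{l<n}\frac1{TZ_l^2}\Big).\tag{17}$$
Divide the identity $\chi(Z_l)=Z_{l+1}-\sigma_l$ by $Z_l$. Using $1-x\le-\log x$ and Young's inequality, we obtain
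$$\frac1{TZ_l^2}=1-\frac{Z_{l+1}}{Z_l}+\frac{\sigma_l+1/T}{Z_l}\le\log\frac{Z_l}{Z_{l+1}}+\frac1{2TZ_l^2}+\frac T2\Big(\sigma_l+\frac1T\Big)^2.$$
The logarithms telescope and $Z_1\le1$, so
$$\sum_{l<n}\frac1{TZ_l^2}\le2\log\frac1z+2T\theta^2+\frac{2n}T.$$
By (17), $\Gamma'(z)\ge8\Delta z^2$.

Finally, $\psi(\sigma)=\Gamma(\Phi(1-\sigma_n))$ with $\Phi(1-\sigma_n)\ge3/4$, while $\psi(\sigma^{[n]})=\Gamma(z_*)$ with $z_*<1/4$. The difference is at least $8\Delta\int_{1/4}^{3/4}z^2\,dz\ge\Delta$. □

Put $\gamma=\Delta/(4n)$ and $\alpha=\gamma/(6\sqrt n)$. For $x\in\mathbb R^n$, define
$$\varphi_k(x)=\max_{\sigma\ge0,\ \|\sigma\|\le1}\big\{\langle\sigma^{[k]},x\rangle-\psi(\sigma^{[k]})\big\},\qquad H_k=\max\Big\{-1,\ \max_{l\le k}(\varphi_l-l\gamma)\Big\},$$
and let $H=H_n$. The function $H_k$ depends only on $x_1,\dots,x_k$.

**Lemma 13.** *The function $H$ has the following properties.*

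*(i) It is convex and $\sqrt5$-Lipschitz, and $H(0)\le0$. It attains its minimum $-1$ at a point $x^*$ with $\|x^*\|\le\sqrt T$.*

*(ii) If $|x_l|\le\alpha$ for all $l\ge k$, then $H=H_k$ in a neighborhood of $x$.*

*(iii) If $|x_n|\le\alpha$, then $x$ is not $(\theta,\Delta/2)$-stationary for $H$.*

*Proof.* (i) The first claims follow from $\|\sigma^{[k]}\|\le\sqrt5$ and $\psi>0$. Since $-1=-\psi(0)$, we have $H\le\psi^*$, where $\psi^*$ is the Fenchel conjugate. At $x^*=\nabla\psi(0)$, this gives $H(x^*)\le\psi^*(x^*)=-1$.

(ii) Let $l>k$, $\sigma\ge0$ and $\|\sigma\|\le1$. Lemma 12(ii), applied to $\sigma^{[l]}$, gives $\psi(\sigma^{[k]})\le\psi(\sigma^{[l]})$. The vector $\sigma^{[l]}-\sigma^{[k]}$ is supported on the indices $\ge k$ and has $\ell_1$-norm at most $5\sqrt n$. Hence
$$\varphi_l(x)\le\varphi_k(x)+5\sqrt n\,\alpha<\varphi_k(x)+\gamma.$$
By continuity, $\varphi_l-l\gamma<\varphi_k-k\gamma$ near $x$.

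(iii) Suppose that $\sigma\in\partial_{\Delta/2}H(x)$ and $\|\sigma\|\le\theta$. Since $H$ is nondecreasing in each coordinate, $\sigma\ge0$. From $H\le\psi^*$ and the convexity of $\psi$, we get $H^*\ge\psi$. Using the piece of $H$ with slope $\sigma^{[n]}$, and then Lemma 12(iii), we find
$$\frac\Delta2\ge H(x)+H^*(\sigma)-\langle\sigma,x\rangle\ge(2-\sigma_n)x_n-n\gamma+\psi(\sigma)-\psi(\sigma^{[n]})\ge\frac{3\Delta}4-2\alpha.$$
This is impossible, because $2\alpha<\Delta/4$. □

### 6.2 Analyzing randomized methods

**Theorem 14.** *Let $0<\delta\le G/60$ and $0<\varepsilon\le\delta R/60$. In model (B), every successful method needs at least $\lfloor(G\Lambda/(120\delta))^2\rfloor$ $h$-calls. This holds even if $g=0$ and each call returns the whole subdifferential.*

*Proof.* Choose
$$\theta=\frac{15\delta}G,\qquad T=\frac\Lambda{8\theta^2},\qquad n=\Big\lfloor\frac{\Lambda^2}{64\theta^2}\Big\rfloor,\qquad b=\sqrt T+1+\frac5\theta.$$
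Then $\theta\le1/4$, $T\ge8$, $n\ge4$ and $\Delta\ge e^{-\Lambda/2}/8$. For $U\in\mathbb R^{d\times n}$ as in Lemma 4, let
$$f_U(u)=\max\{H(U^\top u),\ 3(\|u\|-b)\}.$$
This function is convex and $3$-Lipschitz, with minimizer $Ux^*$. Since $\sqrt5<9/4$, the second term strictly dominates when $\|u\|>4b$.

The function $h(u)=\frac{GR}{3\sqrt T}f_U(\sqrt Tu/R)$ satisfies Assumption 1. Its $(\delta,\varepsilon)$-stationary points correspond to the $(\delta',\varepsilon')$-stationary points of $f_U$, where
$$\delta'=\frac\theta5,\qquad\varepsilon'=\frac15\sqrt{\frac\Lambda8}\,e^{-\Lambda}\le\frac\Delta4.$$
The last inequality uses $\sqrt\Lambda e^{-\Lambda/2}\le2e^{-2}$ for $\Lambda\ge4$. We may therefore work with $f_U$.

*Step 1: every $(\delta',\varepsilon')$-stationary point $u$ satisfies $\|u\|\le4b$ and $|\langle U_n,u\rangle|>\alpha$.*

If $\|u\|>4b$, then $f_U(u)-\delta'\|u\|-\varepsilon'>0\ge f_U(0)$, which contradicts Lemma 1(i).

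Next, take $\xi\in\partial_{\varepsilon'}f_U(u)$ with $\|\xi\|\le\delta'$. By the minimax theorem, there is $a\in[0,1]$ such that, for all $v$,
$$(1-a)H(U^\top v)+3a(\|v\|-b)\ge f_U(u)+\langle\xi,v-u\rangle-\varepsilon'.\tag{18}$$
Since $\|u\|\le b+f_U(u)/3$ and $f_U\ge-1$, we have $f_U(u)-\delta'\|u\|\ge-1-\delta'b$. Taking $v=0$ in (18) gives $3ab\le2+\delta'b$. As $b\ge1/\delta'$, it follows that $a\le\delta'\le1/20$.

Now insert $3(\|v\|-b)\le f_U(u)+3\|v-u\|$ into (18), and divide by $1-a$. We obtain
$$H(U^\top v)\ge H(U^\top u)-5\delta'\|v-u\|-2\varepsilon'\qquad\text{for all }v.$$
Taking $v=u+Uw$ shows that $U^\top u$ is $(\theta,\Delta/2)$-stationary for $H$. Lemma 13(iii) then gives $|\langle U_n,u\rangle|>\alpha$.

*Step 2: $n-1$ calls do not find such a point.*

Fix the seed. Consider an auxiliary run in which the $k$-th call is answered with $H_k$ in place of $H$. Let $v_1,\dots,v_{n-1}$ be its queries and $v_n$ its output. Then $v_k$ depends only on $U_1,\dots,U_{k-1}$. By Lemma 4, for large $d$, the following holds with probability at least $3/4$: for every $k$, either $\|v_k\|>4b$, or $|\langle U_l,v_k\rangle|\le\alpha$ for all $l\ge k$.

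In either case, the function used for the $k$-th answer agrees with $f_U$ near $v_k$. In the first case the norm term dominates, and in the second case Lemma 13(ii) applies. Hence the auxiliary run equals the true run. By Step 1, its output is not stationary. Averaging over $U$ and the seed gives a fixed instance on which the method fails with probability at least $3/4$. □

Theorems 9, 11 and 14 together give our main result.

**Theorem 15.** *Let $0<\delta\le G/60$ and $0<\varepsilon\le\delta R/60$. Over the problems that satisfy Assumption 1, in unrestricted dimension, the least worst-case number of calls of a successful method is*
$$\Theta\Big(\sqrt{\frac{LR}\delta}+\frac G\delta\log\frac{\delta R}\varepsilon\Big)\ \text{ in model (M)},\qquad\Theta\Big(\sqrt{\frac{LR}\delta}+\frac{G^2}{\delta^2}\log^2\frac{\delta R}\varepsilon\Big)\ \text{ in model (B)}.$$
*The orders are the same for deterministic and for randomized methods.*

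## 7 Applications

### 7.1 Least squares with regularization

Section 7.3 of [3] considers $f(u)=\frac12\|Mu-x\|^2+\rho\|Nu\|_1$, where $N$ has $m$ rows. After normalization, this is model (M) with $L=\|M\|^2$ and $G=\rho\sqrt m\|N\|$. Theorem 9 applies with no condition on the rank or the conditioning of $M$ and $N$. The lower bounds concern the whole class, and we do not claim them for this particular regularizer.

Theorem 9 also bounds the cost of a single step (2), with $z=\omega_t-\lambda\nabla g(\omega_t)$.

**Corollary 16.** *In model (M), let $z\in\mathbb R^d$, $\lambda>0$, $0<\delta\le G$ and $0<\varepsilon\le\lambda\delta^2/8$. With $\mathcal O\big(\frac G\delta\log\frac{\lambda G\delta}\varepsilon\big)$ $h$-calls, one can find $u$ such that $\partial_\varepsilon h(u)+(u-z)/\lambda$ contains a vector of norm at most $\delta$.*

*Proof.* Apply Theorem 9 with the smooth part $g_0=\frac1{2\lambda}\|\cdot-z\|^2$, with $u_0=z$ and $R=\lambda G$, and with tolerances $(\delta/2,\varepsilon)$. We have $\partial_\varepsilon(g_0+h)(u)\subset\partial_\varepsilon g_0(u)+\partial_\varepsilon h(u)$. The set $\partial_\varepsilon g_0(u)$ is the ball with center $(u-z)/\lambda$ and radius $\sqrt{2\varepsilon/\lambda}\le\delta/2$. □

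Thus, once a positive tolerance on $\vartheta_{t+1}$ is allowed, reducing $\varepsilon_{t+1}$ has only a logarithmic cost.

### 7.2 Goldstein stationarity

Call $u$ *$(r,\delta)$-Goldstein stationary* for $h$ if the convex hull of $\bigcup_{\|v-u\|\le r}\partial h(v)$ contains a vector of norm at most $\delta$.

**Corollary 17.** *Consider model (B) with $g=0$, in unrestricted dimension. Let $0<\delta\le G/60$ and $0<r\le R\delta^2/(4G^2)$. Each of the following tasks has complexity $\Theta(G^2\delta^{-2}\log^2(R/r))$, for deterministic and for randomized methods:*

*(i) finding a point within distance $r$ of some $p$ with $\operatorname{dist}(0,\partial h(p))\le\delta$;*

*(ii) finding an $(r,\delta)$-Goldstein stationary point.*

*Proof.* A solution of (i) also solves (ii). The upper bound follows from Theorem 8(ii) and (iii), with $\delta_0=\delta/3$, $\lambda_1=R/\delta_0$ and $K=1+\lceil\log_2(R/r)\rceil$.

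If $\|v-u\|\le r$, then $\partial h(v)\subset\partial_{2Gr}h(u)$, and the latter set is convex. So a solution of (ii) is $(\delta,\varepsilon)$-stationary with $\varepsilon=2Gr$. The condition on $r$ gives $\delta R/\varepsilon\ge\sqrt{R/r}\ge120$. Theorem 14 therefore applies, with $\Lambda\ge\frac12\log(R/r)$. □

## 8 Conclusion

For composite convex problems with a Lipschitz nonsmooth part, we have found the dimension-free cost of $\operatorname{dist}(0,\partial_\varepsilon f(u))\le\delta$ when $\delta\le G/60$ and $\varepsilon\le\delta R/60$. The smooth part costs $\sqrt{LR/\delta}$ calls. The nonsmooth part costs $(G/\delta)\log(\delta R/\varepsilon)$ calls in the matrix model, and the square of this number in the black-box model. Hence, for fixed $\delta$, the best attainable $\varepsilon$ eventually decays exponentially in the number of calls in the first model, and exponentially in its square root in the second.

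The method needs $L$, $G$ and $R$ as inputs. We have not optimized its constants or tested it numerically. The complexity in fixed dimension, and the existence of an optimal parameter-free method, are not addressed here.
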